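# Learning Low-dimensional Structure at the Optimal Rate: A Semidefinite Programming Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples a gradient-trained two-layer network needs to learn a function of the leading principal component of its input:

$$x\sim\mathcal N(0,I_d+\theta\mu\mu^\top),\qquad f_*(x)=\sigma_*\Big(\tfrac{1}{\sqrt{1+\theta}}\langle x,\mu\rangle\Big).$$

Earlier guarantees need at least $d/\theta$ samples, and typically a power of $d/\theta$ that depends on the link $\sigma_*$. We show that the right scale is $d/\theta^2$, for every link. We train a gated network, such as SwiGLU, layer by layer, using weight decay and slightly noisy gradient descent with polynomial width and running time. When $n,\theta\to\infty$ and $n\theta^2/d\to\psi$, its limiting risk is within a constant factor of the best achievable by any estimator, and it vanishes when $\psi=\infty$. In particular, any diverging spike suffices when $n\asymp d$. We also prove that the trained first layer has a sharp phase transition, at an explicit value of $\psi$ that can lie below the threshold of PCA. The mechanism is memorization: interpolating the labels with minimum norm solves a synchronization semidefinite program on the Gram matrix of the inputs.

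## 1 Introduction

**Trading spike size for sample size.** When the labels depend on a direction along which the inputs vary strongly, learning should take few samples. Ba, Erdogdu, Suzuki, Wang and Wu [BES+23] proposed a minimal model of this effect, built on the spiked covariance of [Joh01]:

$$x\sim\mathcal N(0,I_d+\theta\mu\mu^\top),\qquad z=\frac{\langle x,\mu\rangle}{\sqrt{1+\theta}},\qquad f_*(x)=\sigma_*(z).\tag{1.1}$$

The unit vector $\mu$ and the link $\sigma_*$ are unknown. They asked how large $\theta$ must be for kernel methods and neural networks (NNs) to learn $f_*$ from $n\asymp d$ samples. As they note, a learner who knew the structure would run PCA first. The issue is how much of that benefit a network obtains on its own.

**Prior results: powers of $d/\theta$.** Let $p$ be the degree of $\sigma_*$, and let $k$ be its information exponent, the lowest positive degree in its Hermite expansion.

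- **Kernel methods.** In the proportional regime, kernel ridge regression with a kernel $g(\langle x,x'\rangle/d)$ has its threshold at $\theta=d^{1-1/p}$, that is, at $n=(d/\theta)^p$ [BES+23]. See [GMMM20] for a model with many spikes.

- **Neural networks.** One gradient step succeeds when $\theta\asymp d^\beta$ with $\beta>1-1/k$, which corresponds to $n\gg(d/\theta)^k$ [BES+23]. For $k\ge3$, online SGD weakly recovers $\mu$ from about $(d/\theta)^{k-1}$ samples [BQI25]. The bounds of [MHWSE23] for normalized gradient flow are at least linear in $d$. Mean-field Langevin dynamics needs only $\tilde O(d/\theta)$ samples for general links, but its guarantee requires width and time exponential in $d/\theta$ [MHWE25].

These results point to $d/\theta$ as the effective dimension of the problem. Yet PCA detects the spike at the much smaller sample size $d/\theta^2$ [BAP05]. At that size the training inputs are almost orthogonal, and a network can fit any labels by memorizing them. This leads to our question.

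> *Can a gradient-trained two-layer network exploit the spike as well as the best estimator does, whatever the link function?*

### 1.1 Our Contributions

We show that it can, with first-layer hyperparameters that do not depend on $\theta$ or on the link. Write $\psi=\lim n\theta^2/d$.

- **Optimal sample complexity.** The network's risk is within a constant factor of an information-theoretic lower bound (Theorems 2 and 3). For $n\le d/4$, the network is consistent exactly when some estimator is, namely when $\psi=\infty$. The degree and the information exponent do not affect this criterion. In the proportional regime, the requirement $\beta>1-1/k$ improves to $\theta\to\infty$.

- **A sharp threshold for feature learning.** The trained first layer picks up the spike when $\psi>\psi_c$ and misses it when $\psi<\psi_c$ (Theorem 5). With $y_\pm$ the positive and negative parts of the label,
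$$\psi_c=\min_{\pm}\ \frac{\mathbb E[y_\pm]}{\big(\mathbb E[z^2\sqrt{y_\pm}]\big)^2}.\tag{1.2}$$

The results are stated for gated units. The risk upper bound and the threshold also hold for ordinary GELU or SiLU neurons with a suitable bias (Appendix F). They do not cover ReLU.

**Related works.** Weight decay on a quadratic network is known to act as a nuclear norm penalty [DL18, ETZK25], and using noise to leave saddle points goes back at least to [GHJY15]. We combine these ideas with a bound showing that no unit leaves the nearly quadratic regime during training. Our second stage, with normalization, random biases and fresh data, is adapted from [DLS22, BBSS22, BES+23].

Montanari and Sen [MS16, Theorem 5] proved the phase transition of the synchronization semidefinite program (SDP) for a constant-modulus signal, unit diagonal and Wigner noise; see also [JMR16]. Our SDP has a Gaussian signal, Wishart noise, and a diagonal given by the labels, which are correlated with the signal. We build its near-optimizers from Gaussian conditioning [Bol14] and orthogonal increments, an idea used in [Mon19].

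Alignment of first-layer weights with principal components under random labels was studied in [MAT+20], without a sample threshold. On nearly orthogonal data, leaky ReLU classifiers trained by gradient flow have a linear decision boundary [FVB+23], in contrast with the behavior found here. Recent work treats feature learning thresholds on isotropic data [MW26], one gradient step on spiked data [YMS26], and explicit PCA initialization [Wan26].

## 2 Preliminaries: Problem Setting and Assumptions

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^2}$ for the norm under the law of $x$. The standard Gaussian measure on $\mathbb R$ is $\gamma$. Bold letters such as $\mathbf z,\mathbf y$ are vectors indexed by the training sample. "Whp" means with probability tending to one as $d\to\infty$. Constants $c,C$ may depend on the activation and on the law of $(z,y)$. We set $\vartheta=1+\theta$, $\delta=\sqrt{n/d}$ and $P^\perp=I-\mu\mu^\top$.

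### 2.1 Basic Assumptions

Inputs follow (1.1). Unless stated otherwise, we work in the limit

$$n,d,\theta\to\infty,\qquad n\le d/4,\qquad\theta\le d,\qquad n\theta^2/d\to\psi\in[0,\infty].\tag{2.1}$$

A learner with more data can discard the excess, so our upper bound applies to every proportional regime.

**Teacher model.** The pair $(z,y)$ has a fixed law with $0<\mathbb Ey^4<\infty$, and $y$ is independent of $x$ given $z$. The link is $\sigma_*(z)=\mathbb E[y\mid z]$. This includes noisy and noiseless labels, and links that are not polynomial or not continuous.

Let $\alpha_j$ be the coefficients of $\sigma_*$ in the orthonormal Hermite basis. Our benchmark is the error of predicting $\sigma_*(z)$ from a noisy copy of $z$, with independent $G\sim\gamma$:

$$\mathsf{mmse}(s)=\mathbb E\operatorname{Var}\big(\sigma_*(z)\mid\sqrt s\,z+G\big)=\sum_{j\ge1}\alpha_j^2\Big(1-\big(\tfrac s{1+s}\big)^j\Big).$$

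This decreases to $\mathsf{mmse}(\infty)=0$. It is concave as a function of $1/(1+s)$, so

$$(1+s)\,\mathsf{mmse}(s)\ \text{ is nondecreasing in } s.\tag{2.2}$$

### 2.2 Learning Objective and Training Procedure

**Student model.** We train the gated two-layer network

$$f_{\rm NN}(x)=\frac1{\sqrt N}\sum_{j=1}^Na_j\,\phi(\langle w_j,x\rangle+b_j)\,(\langle v_j,x\rangle+c_j).$$

We assume that $\phi\in C^2$, $\phi(0)=0$, $\phi'(0)=1$, and that $\phi''$ is bounded, integrable and not identically zero. Up to a factor of 2, this covers SwiGLU and GEGLU [Sha20]. Training uses three independent batches of size $n$.

1. *First layer.* Hold $a_j=\sqrt N$ and $b_j=c_j=0$. Call the resulting network $f_\Theta$, where $\Theta\in\mathbb R^{2d\times N}$ has columns $(w_j;v_j)$. Starting from $\Theta_0=0$, run $T$ steps of
$$\Theta_{t+1}=\Theta_t-\eta\nabla L(\Theta_t)+\frac\tau{\sqrt N}\Omega_t,\qquad L(\Theta)=\frac12\sum_{i=1}^n(f_\Theta(x_i)-y_i)^2+\frac12\|\Theta\|_F^2.\tag{2.3}$$
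The $\Omega_t$ have i.i.d. standard normal entries, so the first step is a small random initialization.

2. *Normalization.* Rescale each $w_j$ and $v_j$ so that its pre-activation has unit mean square on the second batch.

3. *Second layer.* Draw $b_j,c_j$ i.i.d. from $\gamma$. Choose $a$ to minimize the mean squared error on the third batch plus $\lambda\|a\|^2$.

The parameters $1/\eta,1/\tau,T,N$ are the fixed polynomials in $d$ given in (A.2). We call the output $\hat f_{\rm NN}$ and measure the risk $\mathcal R(f)=\|f-f_*\|_{L^2}^2$.

**Definition 1** (Signal-to-noise ratio). *For a vector or matrix $M$ with $d$ rows, let $\mathsf S(M)=\vartheta\|M^\top\mu\|^2$, $\mathsf B(M)=\|P^\perp M\|_F^2$ and $\mathsf{snr}(M)=\mathsf S(M)/\mathsf B(M)$.*

The quantities $\mathsf S$ and $\mathsf B$ are the variances that the spike and the bulk contribute to $M^\top x$ on a test input. From now on, $M=[W,V]\in\mathbb R^{d\times2N}$ collects the vectors $w_j,v_j$ at the end of step 1.

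## 3 Optimal Sample Complexity

### 3.1 Matching Bounds on the Prediction Risk

**Theorem 2.** *Assume (2.1) and take $\lambda=n^{-1/4}$. There is a constant $C$, independent of $\psi$, such that*

$$\mathcal R(\hat f_{\rm NN})\le C\cdot\mathsf{mmse}(\psi)+o_{\mathbb P}(1).$$

*In particular, the risk tends to zero in probability whenever $n\theta^2/d\to\infty$.*

The lower bound does not require (2.1), and it allows bounded $\theta$.

**Theorem 3.** *Let $\mu$ be uniform on the sphere. Suppose that $n,d\to\infty$, $\limsup n/d<1$ and $(1+\theta)^2n/(d-n)\to s<\infty$. Then every estimator based on $n$ samples, even one that knows $\theta$ and the law of $(z,y)$, satisfies $\liminf\mathbb E\mathcal R(\hat f)\ge\mathsf{mmse}(s)$.*

**Corollary 4.** *Let $\sigma_*$ be nonconstant, $n\to\infty$, $n\le d/4$ and $0\le\theta\le d$. If $n\theta^2/d\to\infty$, the risk of the network in Theorem 2 tends to zero in probability. Otherwise, for uniform $\mu$, no estimator based on the same $3n$ samples has this property.*

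Two consequences are worth spelling out.

- With $3n$ samples and $\psi<\infty$, the lower bound is $\mathsf{mmse}(3\psi)\ge\frac13\mathsf{mmse}(\psi)$, by (2.2). So the two theorems match up to a constant along the whole learning curve. For a nonconstant polynomial link, both bounds have order $1/(1+\psi)$.

- For $\theta\asymp d^\beta$ with $0<\beta<1/2$, the sample complexity is $d^{1-2\beta}$. For $\beta\ge1/2$, any diverging $n$ suffices. For example, at $\beta=1/3$ and $k=3$ the network needs about $d^{1/3}$ samples, whereas $(d/\theta)^k=d^2$.

### 3.2 Intuition behind the Analysis

**A wide network stays bilinear.** Weight decay bounds the total norm of the weights, and the dynamics spreads this norm over all $N$ units. Each unit is then small and computes nearly the product $\langle w_j,x\rangle\langle v_j,x\rangle$. The loss becomes convex in $\Theta\Theta^\top$, and (2.3) reaches an almost minimum-norm interpolator.

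**Memorizing along the spike is cheaper.** Producing pre-activations $\mathbf h$ on the training set costs squared norm $\mathbf h^\top K^{-1}\mathbf h$, where the Gram matrix is

$$K=dI+\vartheta\,\mathbf z\mathbf z^\top+\text{noise of norm }O(\sqrt{nd}).$$

A label fixes only the product of two pre-activations, so both signs can be flipped on any example. Matching one of them to the sign of $z_i$ saves a fraction of order $n\theta/d$ of the cost. Exploiting the noise saves at most a fraction of order $\sqrt{n/d}$. The first saving dominates once $n\gg d/\theta^2$, and then every near-minimizer must use the spike. No correlation between $y$ and $z$ is needed.

## 4 Phase Transition in the First Layer

### 4.1 Sharp Threshold for Feature Learning

In (1.2), the minimum runs over the signs with $\mathbb Ey_\pm>0$.

**Theorem 5.** *Assume (2.1) with $\psi<\infty$.*

*(i) If $\psi<\psi_c$, then $\mathsf{snr}(M)\to0$ in probability. For every fixed $\lambda>0$, $\mathcal R(\hat f_{\rm NN})\ge\operatorname{Var}\sigma_*(z)-o_{\mathbb P}(1)$.*

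*(ii) If $\psi>\psi_c$, then $\mathsf{snr}(M)\ge c_\psi>0$ whp. If $\sigma_*$ is nonconstant, there are $c'_\psi,\lambda_0>0$ such that $\mathcal R(\hat f_{\rm NN})\le\operatorname{Var}\sigma_*(z)-c_\psi'$ whp whenever $n^{-1/4}\le\lambda\le\lambda_0$.*

- The classical condition $\theta>\sqrt{d/n}$ for PCA reads $\psi>1$. The network can do better, because it weights the examples by their labels. We get $\psi_c=\pi/8$ for $y=z^2$, and $\psi_c=1/3$ for $y=z^4$. By Cauchy–Schwarz, $1/3$ is the smallest possible value.

- Uniformly random labels $y=\pm1$ give $\psi_c=2$. Fitting pure noise therefore finds the spike with twice the samples that PCA needs.

- For finite $\psi$, the network at the end of step 1 fits its training labels, yet $\|f_{\Theta_T}\|_{L^2}\le C(\mathsf S(M)+\mathsf B(M))=O_{\mathbb P}(n/d)$ by (C.3). It predicts zero on new inputs. What it has learned becomes useful only after the second layer is refitted.

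### 4.2 Intuition behind the Analysis

**From interpolation to synchronization.** Write $K=d(I+\delta J)$, so that $J$ is a rank-one spike of size $\sqrt\psi$ plus bounded noise. The training outputs equal $\operatorname{diag}(H_+-H_-)$, where $H_\pm$ are Gram matrices of pre-activations. The weight decay term is $\langle K^{-1},H_++H_-\rangle$, and $dK^{-1}\approx I-\delta J$. The leading term forces $\operatorname{diag}H_\pm\approx\mathbf y_\pm$. The next term makes each $H_\pm$ nearly solve

$$\mathsf{SDP}(\mathbf q)=\max\{\langle J,H\rangle:\ H\succeq0,\ \operatorname{diag}H=\mathbf q\},\qquad\mathbf q=\mathbf y_\pm.\tag{4.1}$$

**Locating the transition.** Without a spike, the value of (4.1) is about $2n\sqrt{\mathbb Eq}\,\mathbb E\sqrt q$, and an explicit diagonal matrix certifies this. The certificate tolerates a spike of size up to $\sqrt{\mathbb Eq}/\mathbb E[z^2\sqrt q]$. Beyond that size, we construct a feasible matrix with a strictly larger value.

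## 5 Conclusion and Future Directions

A two-layer network trained with weight decay learns the spiked model at the optimal scale $d/\theta^2$ for every link, and its first layer has an explicit critical point. Our proof needs large polynomial width and time, a unit that is quadratic near the origin, and a separate second stage. It remains open whether ReLU networks or joint training reach the same scale in this model. The exact risk above the threshold and the case of several spikes are also left open.

---

# Appendix

Besides Gaussian concentration for Lipschitz functions, we use three standard facts.

- **(F1)** For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$ [Ver10, Corollary 5.35].
- **(F2)** If two Gaussian processes have equal means and the second has larger mean-square increments, then the second has the larger expected supremum [AT07, Theorem 2.2.3].
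- **(F3)** Over a class of sets of VC dimension $v$, the expected maximal deviation of the empirical measure of $N$ i.i.d. points from their law is at most $C\sqrt{v/N}$ [Ver18, Theorem 8.3.23].

Write the first batch as $X=\sqrt\vartheta\,\mathbf z\mu^\top+\Xi$. In a basis of $\mu^\perp$, $\Xi$ is an $n\times(d-1)$ standard Gaussian matrix independent of $(\mathbf z,\mathbf y)$. Hence $K=XX^\top=\vartheta\mathbf z\mathbf z^\top+\Xi\Xi^\top$. Whp $\|X\|_F^2\le d^3$, $\|\mathbf y\|\le d$, and the singular values of $\Xi$ lie between $s_\pm=\sqrt d(1\pm1.2\delta)$. We assume these bounds in Appendices A, B and C.1.

## A Analysis of Gradient Descent

Let $f^0_\Theta(x)=\langle W^\top x,V^\top x\rangle$, and let $L^0$ be the objective in (2.3) with $f^0_\Theta$ in place of $f_\Theta$. Then $L^0(\Theta)=F(\Theta\Theta^\top)$ for the convex function

$$F(P)=\frac12\sum_i\Big(\tfrac12\langle A_i,P\rangle-y_i\Big)^2+\frac12\operatorname{tr}P,\qquad A_i=\begin{pmatrix}0&x_ix_i^\top\\x_ix_i^\top&0\end{pmatrix}.$$

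Put $F_*=\min_{P\succeq0}F(P)$ and $D(\Theta)=2\nabla F(\Theta\Theta^\top)$, so that $\nabla L^0=D\Theta$. The unit $u(s,t)=\phi(s)t$ satisfies

$$|u(s,t)-st|\le C\|(s,t)\|^3,\qquad\|\nabla u(s,t)-(t,s)\|\le C\|(s,t)\|^2.\tag{A.1}$$

Let $r_j$ be the norm of column $j$ of $\Theta$, and let $r=\max_jr_j$. There is an integer power $\Lambda$ of $d$, independent of $N$, such that on the ball $\|\Theta\|_F\le3d$:

- $\|D\|\le\Lambda$ and $\|D\Theta\|_F\le\Lambda$, and both $D$ and $\nabla L^0$ are $\Lambda$-Lipschitz;
- column $j$ of $\nabla L-\nabla L^0$ has norm at most $\Lambda rr_j$.

The first claim follows from the formula for $F$. For the second, (A.1) gives $|f_\Theta-f^0_\Theta|\le C\|x\|^3r\|\Theta\|_F^2$. The gradient of $f^0_\Theta$ in column $j$ has norm at most $\|x\|^2r_j$, and it differs from that of $f_\Theta$ by at most $C\|x\|^3r_j^2$.

Without optimizing exponents, we choose

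$$\eta=1/\Lambda,\qquad m=\Lambda d^6,\qquad T=m^8+1,\qquad\tau=m^{-12},\qquad N=m^{200}.\tag{A.2}$$

Stack $\Omega_0,\dots,\Omega_{T-1}$ into $\Omega\in\mathbb R^{2dT\times N}$, with columns $\omega_j$. By (F1) and a union bound, whp

$$\|N^{-1}\Omega\Omega^\top-I\|\le1/d,\qquad\max_j\|\omega_j\|\le N^{1/8}.\tag{A.3}$$

**Proposition 6.** *On (A.3), for large $d$, we have $L^0(\Theta_T)\le F_*+d^{-2}$. Moreover, there are matrices $\mathcal A_W,\mathcal A_V$ with $\mathcal A_W\mathcal A_W^\top=\mathcal A_V\mathcal A_V^\top$ such that, for all $j$,*

$$\|\sqrt Nw_j-\mathcal A_W\omega_j\|\le d^{-10},\qquad\|\sqrt Nv_j-\mathcal A_V\omega_j\|\le d^{-10}.$$

**Proof.** Let $D_t=D(\Theta_t)$, $E_t=-\eta(\nabla L-\nabla L^0)(\Theta_t)$ and $\Delta_t=\tau N^{-1/2}\Omega_t+E_t$. Then $\Theta_{t+1}=(I-\eta D_t)\Theta_t+\Delta_t$.

Define $\Gamma_{t,s}=(I-\eta D_{t-1})\cdots(I-\eta D_s)$, with $\Gamma_{t,t}=I$, and let $\Gamma_t=[\Gamma_{t,1},\dots,\Gamma_{t,t}]$. Unrolling the recursion gives $\Theta_t=\Gamma_t\Delta_{<t}$, where $\Delta_{<t}$ stacks $\Delta_0,\dots,\Delta_{t-1}$.

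*Step 1: all units stay small.* We show by induction that $\|\Theta_t\|_F\le2d$ and that each column of $\Theta_t$ has norm at most $N^{-1/3}$.

Assume this for all $s<t$. Then the columns of $E_s$ have norm at most $N^{-2/3}$, and $\|E_s\|_F\le2dN^{-1/3}$. Hence $\|\Delta_s\|_F\le2\sqrt d\,\tau+2dN^{-1/3}\le m^{-3}/T$. The descent lemma gives

$$L^0(\Theta_{s+1})\le L^0(\Theta_s)-\tfrac\eta2\|D_s\Theta_s\|_F^2+d^{-3}/T.\tag{A.4}$$

So $L^0(\Theta_t)\le d^2/2+1$, which implies $\|\Theta_t\|_F\le2d$.

By (A.3), $\Delta_{<t}$ has full row rank, with least singular value at least $\frac34\tau-2d\sqrt TN^{-1/3}\ge\tau/2$. Therefore

$$\|\Gamma_t\|_F\le4d/\tau\le m^{13}.\tag{A.5}$$

Column $j$ of $\Theta_t$ equals $\tau N^{-1/2}\Gamma_t$ applied to the first $2dt$ entries of $\omega_j$, plus an error of norm at most $m^{13}\sqrt TN^{-2/3}\le m^{18}N^{-2/3}$. Its norm is thus at most $4dN^{-3/8}+m^{18}N^{-2/3}\le N^{-1/3}$. This closes the induction.

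At $t=T$ we obtain the stated representation, with $(\mathcal A_W;\mathcal A_V)=\tau\Gamma_T$ and error $m^{18}N^{-1/6}\le d^{-10}$. Every $D_t$ commutes with the swap of the two blocks of $\mathbb R^{2d}$. So does $\Gamma_T\Gamma_T^\top$, and hence its two diagonal blocks are equal.

*Step 2: near-optimality.* Summing (A.4) gives $\sum_{t<T}\|D_t\Theta_t\|_F^2\le m$. Split $\{1,\dots,T-1\}$ into $m^7$ windows of length $m$. Throughout one window, starting at $t_0$ say, we have $\|D_t\Theta_t\|_F\le m^{-3}$. Each step there has length at most $2m^{-3}$, so $\eta\|D_t-D_{t_0}\|\le2m^{-2}$.

Suppose $\lambda_{\min}(D_{t_0})\le-d^{-5}$. Then the symmetric matrix $Q=I-\eta D_{t_0}$ has $\|Q\|\ge1+d/m$, and

$$\|\Gamma_{t_0+m,t_0}-Q^m\|\le(\|Q\|+2m^{-2})^m-\|Q\|^m\le\tfrac12\|Q\|^m.$$

This gives $\|\Gamma_{t_0+m,t_0}\|\ge\frac12e^{d/2}$, contradicting (A.5). Hence $D_{t_0}\succeq-d^{-5}I$.

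A minimizer $P_*$ of $F$ has trace at most $2F(0)\le d^2$. By convexity,

$$L^0(\Theta_{t_0})-F_*\le\tfrac12\langle D_{t_0},\Theta_{t_0}\Theta_{t_0}^\top-P_*\rangle\le dm^{-3}+\tfrac12d^{-3}.$$

By (A.4), the remaining steps add at most $d^{-3}$. $\square$

## B Signal-to-noise Ratio of the Trained Weights

Let $\mathbf f=(f^0_{\Theta_T}(x_i))_{i\le n}$. For any $\mathbf a,\mathbf b$ with $a_ib_i=y_i$, the single bilinear unit $w=X^\top K^{-1}\mathbf a$, $v=X^\top K^{-1}\mathbf b$ interpolates. Hence

$$F_*\le\tfrac12(\mathbf a^\top K^{-1}\mathbf a+\mathbf b^\top K^{-1}\mathbf b).\tag{B.1}$$

Take $a_i=\operatorname{sign}(z_i)\sqrt{|y_i|}$ and $b_i=\operatorname{sign}(y_i)a_i$. Since $K\succeq s_-^2I+\vartheta\mathbf z\mathbf z^\top$, the Sherman–Morrison formula gives

$$F_*\le(1-\varrho)\frac{\|\mathbf y\|_1}{s_-^2},\qquad\varrho=\frac{\vartheta\langle\mathbf z,\mathbf a\rangle^2}{2\|\mathbf y\|_1(s_-^2+\vartheta\|\mathbf z\|^2)}\le\frac12.\tag{B.2}$$

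With Proposition 6, this yields $\|\mathbf f-\mathbf y\|^2+\|M\|_F^2=O_{\mathbb P}(n/d)$. In particular,

$$\|\mathbf f-\mathbf y\|_1=O_{\mathbb P}(n/\sqrt d)=o_{\mathbb P}(n\delta).\tag{B.3}$$

**Proposition 7.** *If $\psi<\infty$, then $\sqrt{\mathsf{snr}(M)}\ge c\sqrt\psi-3$ whp. If $\psi=\infty$, then $\mathsf{snr}(M)\to\infty$ in probability.*

**Proof.** We have $2|f_i|\le\|M^\top x_i\|^2$. Therefore

$$\sqrt{2\|\mathbf f\|_1}\le\|XM\|_F\le\|\mathbf z\|\sqrt{\mathsf S(M)}+s_+\sqrt{\mathsf B(M)}.$$

Since $\mathsf B(M)\le2(F_*+d^{-2})$, it follows that

$$\sqrt{\mathsf{snr}(M)}\ge\frac1{\|\mathbf z\|}\left(\sqrt{\frac{\|\mathbf f\|_1}{F_*+d^{-2}}}-s_+\right).\tag{B.4}$$

Passing to subsequences, we may assume that $\delta$ converges.

*Case $\delta\to0$.* This includes every finite $\psi$. Insert (B.2) and (B.3) into (B.4), and note that $d^{-2}=o(\delta n/d)$. Whp,

$$\sqrt{\mathsf{snr}(M)}\ge\frac{(1-o_{\mathbb P}(\delta))(1+\varrho/2)s_--s_+}{\|\mathbf z\|}\ge\frac\varrho{3\delta}-3.$$

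By the law of large numbers,

$$\frac\varrho\delta=(c_0+o_{\mathbb P}(1))\frac{\vartheta\delta}{1+\vartheta\delta^2},\qquad c_0=\frac{(\mathbb E[|z|\sqrt{|y|}])^2}{2\mathbb E|y|}>0.$$

The ratio $\vartheta\delta/(1+\vartheta\delta^2)$ tends to $\sqrt\psi$, also when $\psi=\infty$. This proves both claims in this case.

*Case $\delta\to\delta_0>0$.* Fix $R>0$. Let $a_i=Rz_i$ if $|Rz_i|\ge1$, let $a_i=1$ otherwise, and put $b_i=y_i/a_i$. Since $\mathbf z^\top K^{-1}\mathbf z\le1/\vartheta$, (B.1) gives

$$F_*\le\frac{R^2}\vartheta+\frac{\|\mathbf a-R\mathbf z\|^2+\|\mathbf b\|^2}{s_-^2}\le C\,\mathbb P(|Rz|<1)+C\,\mathbb E\big[y^2\min(1,(Rz)^{-2})\big]+o_{\mathbb P}(1).$$

Letting $R\to\infty$ shows that $F_*=o_{\mathbb P}(1)$. Since $n\asymp d$, the right side of (B.4) diverges. $\square$

The next lemma passes from the whole layer to individual units.

**Lemma 8.** *Fix $s>0$ and $\epsilon\in(0,1)$. Whp the following holds for all but $13\epsilon N$ indices $j$, and for both $u=w_j$ and $u=v_j$. If $\mathsf{snr}(M)\ge s$, then $\mathsf{snr}(u)\ge\epsilon^4s/2$. If $\mathsf{snr}(M)\le s$, then $\mathsf{snr}(u)\le2s/\epsilon^4$.*

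**Proof.** Let $g$ be standard Gaussian, and let $Q\succeq0$ have unit trace. Then $\mathbb Ee^{-tg^\top Qg}\le(1+2t)^{-1/2}$. Taking $t=1/(2\epsilon^2)$ gives $\mathbb P(g^\top Qg<\epsilon^2)\le\sqrt e\,\epsilon$. With Markov's inequality, $g^\top Qg\in[\epsilon^2,\epsilon^{-2}]$ with probability at least $1-3\epsilon$.

Sublevel sets of quadratic forms on $\mathbb R^{2dT}$ have VC dimension at most $(2dT)^2+1=o(N)$. By (F3), the same bound holds up to $o_{\mathbb P}(1)$ for the empirical law of the $\omega_j$, uniformly in $Q$. We may therefore apply it to forms that depend on $\Omega$.

Put $a_1^2=\mathsf S(\mathcal A_W)=\mathsf S(\mathcal A_V)$ and $a_2^2=\mathsf B(\mathcal A_W)=\mathsf B(\mathcal A_V)$. By Proposition 6 and (A.3), up to additive errors $O(d^{-9})$,

$$\sqrt{\mathsf S(M)}=(\sqrt2+o(1))a_1,\qquad\sqrt{\mathsf B(M)}=(\sqrt2+o(1))a_2.$$

Up to the same errors, all but $13\epsilon N$ indices satisfy

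$$\sqrt{N\mathsf S(u)}\in[\epsilon a_1,a_1/\epsilon],\qquad\sqrt{N\mathsf B(u)}\in[\epsilon a_2,a_2/\epsilon].$$

Finally, $\mathsf S(M)+\mathsf B(M)\ge\|M\|_F^2\ge2\|\mathbf f\|_1/\|X\|_F^2\ge d^{-3}$ whp. So $a_1\ge d^{-2}$ when $\mathsf{snr}(M)\ge s$, and $a_2\ge d^{-2}$ when $\mathsf{snr}(M)\le s$. In each case the additive errors are negligible, and the claim follows by taking ratios. $\square$

## C Analysis of the Semidefinite Program

In this appendix $\psi<\infty$, so $\delta\to0$ and $\kappa_d:=\vartheta\delta\to\kappa:=\sqrt\psi$. We have $K=d(I+\delta J)$ with

$$J=\frac{\kappa_d}n\mathbf z\mathbf z^\top+Z,\qquad Z=\frac{\Xi\Xi^\top-dI}{\sqrt{nd}}.$$

Whp $\|Z\|\le3$ and $\|J\|\le\kappa+4$. Hence $dK^{-1}=I-\delta J+O(\delta^2)$ in operator norm.

### C.1 Reduction to Synchronization

Define $H_\pm=\frac14X(W\pm V)(W\pm V)^\top X^\top$. Then $\mathbf f=\operatorname{diag}(H_+-H_-)$ and $H:=H_++H_-=\frac12XMM^\top X^\top$.

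**Lemma 9.** *We have $\|\operatorname{diag}H_\pm-\mathbf y_\pm\|_1=o_{\mathbb P}(n)$, and*

$$\langle J,H\rangle\ge\mathsf{SDP}(\mathbf y_+)+\mathsf{SDP}(\mathbf y_-)-o_{\mathbb P}(n),\qquad\mathsf{snr}(M)=\frac\psi{\mathbb E|y|}\cdot\frac{\mathbf z^\top H\mathbf z}{n^2}+o_{\mathbb P}(1).\tag{C.1}$$

**Proof.** Write $M=X^\top K^{-1}XM+M'$. Then $\frac12\|M\|_F^2=\langle K^{-1},H\rangle+\frac12\|M'\|_F^2$. Removing $M'$ leaves $\mathbf f$ unchanged, so $\|M'\|_F^2\le2d^{-2}$ by Proposition 6. Also $\operatorname{tr}H\le\|K\|\|M\|_F^2=O_{\mathbb P}(n)$.

Any pair $\tilde H_\pm\succeq0$ is realized by $\tilde W\pm\tilde V=2X^\top K^{-1}\tilde H_\pm^{1/2}$, with weight decay term $\langle K^{-1},\tilde H_++\tilde H_-\rangle$. Choosing the optimizers of (4.1) gives an interpolator, and hence

$$\operatorname{tr}H-\delta\langle J,H\rangle-o_{\mathbb P}(n\delta)\le\tfrac d2\|M\|_F^2\le\|\mathbf y\|_1-\delta\sum_\pm\mathsf{SDP}(\mathbf y_\pm)+o_{\mathbb P}(n\delta).\tag{C.2}$$

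By (B.3), $\operatorname{tr}H\ge\|\mathbf f\|_1\ge\|\mathbf y\|_1-o_{\mathbb P}(n\delta)$. With (C.2), this proves the inequality in (C.1). It also shows that $\operatorname{tr}H$ and $\frac d2\|M\|_F^2$ both equal $\|\mathbf y\|_1+o_{\mathbb P}(n)$.

The vectors $\operatorname{diag}H_\pm-\mathbf f_\pm$ are nonnegative, and their entries add up to $\operatorname{tr}H-\|\mathbf f\|_1=o_{\mathbb P}(n)$. This gives the claim on the diagonals.

Finally, $\sqrt\vartheta\,\mu^\top M=\vartheta\,\mathbf z^\top K^{-1}XM+\sqrt\vartheta\,\mu^\top M'$, and $\vartheta d^{-2}=o(n/d)$. Using $\mathsf B(M)=\|M\|_F^2-\mathsf S(M)/\vartheta$, we obtain

$$\mathsf S(M)=\frac{2n}d\Big(\psi\frac{\mathbf z^\top H\mathbf z}{n^2}+o_{\mathbb P}(1)\Big),\qquad\mathsf B(M)=\frac{2n}d\big(\mathbb E|y|+o_{\mathbb P}(1)\big).\tag{C.3}$$

Dividing completes the proof. $\square$

### C.2 A Dual Certificate

Let $q$ be $y_+$ or $y_-$. Define

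$$\mathcal V(q)=2\sqrt{\mathbb Eq}\ \mathbb E\sqrt q,\qquad\kappa_q=\frac{\sqrt{\mathbb Eq}}{\mathbb E[z^2\sqrt q]}.$$

If $\mathbb Eq=0$, set $\kappa_q=\infty$. Lemmas 10 and 12 are trivial in that case, so their proofs assume $\mathbb Eq>0$. Note that $\psi_c=\min_q\kappa_q^2$.

**Lemma 10.** *Fix $0\le\kappa'<\kappa_q$. Let $\tilde H\succeq0$ be any random matrix with $\|\operatorname{diag}\tilde H-\mathbf q\|_1=o_{\mathbb P}(n)$. Then*

$$\tfrac1n\big\langle\tfrac{\kappa'}n\mathbf z\mathbf z^\top+Z,\tilde H\big\rangle\le\mathcal V(q)+o_{\mathbb P}(1).$$

**Proof.** We first show that every $Q\succ0$ independent of $\Xi$ satisfies

$$\lambda_{\max}(Z-Q)\le\tfrac1n\operatorname{tr}Q^{-1}+o_{\mathbb P}(1).\tag{C.4}$$

Uniformly over unit vectors $e$, we have $e^\top Ze=\frac2{\sqrt n}(\|\Xi^\top e\|-\sqrt d)+O_{\mathbb P}(\delta)$. So it suffices to bound

$$\Psi=\max_{\|e\|=\|u\|=1}\ \tfrac2{\sqrt n}(e^\top\Xi u-\sqrt d)-e^\top Qe.$$

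Given $Q$, this is a $2/\sqrt n$-Lipschitz function of $\Xi$, so it is within $o_{\mathbb P}(1)$ of its mean. Unit vectors satisfy $\|eu^\top-e'u'^\top\|_F^2\le\|e-e'\|^2+\|u-u'\|^2$. By (F2), we may replace $e^\top\Xi u$ by $\langle G,e\rangle+\langle G',u\rangle$, with independent standard Gaussian vectors $G,G'$. As $\mathbb E\|G'\|\le\sqrt d$,

$$\mathbb E\Psi\le\mathbb E\max_{e\in\mathbb R^n}\Big[\tfrac2{\sqrt n}\langle G,e\rangle-e^\top Qe\Big]=\tfrac1n\operatorname{tr}Q^{-1}.$$

This proves (C.4).

Now let $g$ be $\sqrt{q/\mathbb Eq}$ clipped to $[\epsilon,1/\epsilon]$. For small $\epsilon$ we have $\kappa'\mathbb E[z^2g]<1$. By Sherman–Morrison, $Q=\operatorname{diag}(1/g_i)-\frac{\kappa'}n\mathbf z\mathbf z^\top$ is positive definite whp, and $\frac1n\operatorname{tr}Q^{-1}\to\mathbb Eg$. Thus

$$\tfrac{\kappa'}n\mathbf z\mathbf z^\top+Z\preceq\operatorname{diag}(1/g_i)+(\mathbb Eg+o_{\mathbb P}(1))I.$$

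Pairing with $\tilde H/n$ gives the bound $\mathbb E[q/g]+\mathbb Eq\,\mathbb Eg+o_{\mathbb P}(1)$. By dominated convergence, the constant tends to $\mathcal V(q)$ as $\epsilon\to0$. $\square$

### C.3 A Primal Construction

**Lemma 11.** *Let $G_1,G_2,\dots$ be i.i.d. standard normal and independent of $(z,q)$. Let $h_1$ be a function of $(z,q)$, and let $h_{t+1}=g_tG_t$, where $g_t$ is a function of $(z,q,G_1,\dots,G_{t-1})$. Assume $\mathbb Eh_t^2=1$ for all $t$, and fix $t_*$.*

*On an enlarged probability space there are i.i.d. $\mathbf G_t\sim\mathcal N(0,I_n)$, independent of $(\mathbf z,\mathbf q)$, with the following property. The vectors $\mathbf h_t$ obtained by applying these functions coordinatewise satisfy*

$$\tfrac1n\mathbf h_t^\top Z\mathbf h_s=\mathbf 1\{t=s+1\}\,\mathbb Eg_s+o_{\mathbb P}(1),\qquad s\le t\le t_*.$$

**Proof.** We construct orthonormal $e_t\in\mathbb R^n$ and orthonormal $u_t\in\mathbb R^{d-1}$, revealing $\Xi^\top e_t$ and then $\Xi u_t$ at step $t$. Each query depends only on what was revealed before it. So, conditionally on the past, the compression of $\Xi$ to the complements of the earlier queries is always standard Gaussian.

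At step $t$, obtain $e_t$ from $\mathbf h_t$ by Gram–Schmidt, choosing arbitrarily in degenerate cases. Write the component of $\Xi^\top e_t$ orthogonal to $u_1,\dots,u_{t-1}$ as $\chi_tu_t$ with $\chi_t>0$. Then $\chi_t^2$ is chi-squared with $d-t$ degrees of freedom. The component of $\Xi u_t$ orthogonal to $e_1,\dots,e_t$ is a fresh Gaussian vector. Adding independent Gaussians along $e_1,\dots,e_t$ gives $\mathbf G_t\sim\mathcal N(0,I_n)$, independent of the past. By construction,

$$\Xi^\top e_t=\chi_tu_t+\sum_{r<t}\langle e_t,\mathbf G_r\rangle u_r.$$

Hence $\|\Xi^\top e_t\|^2=d+O_{\mathbb P}(\sqrt d+n)$, and for $s<t$,

$$\langle\Xi^\top e_t,\Xi^\top e_s\rangle=\chi_s\langle e_t,\mathbf G_s\rangle+O_{\mathbb P}(n).$$

Since $n\to\infty$ and $\delta\to0$, we get $e_t^\top Ze_t=o_{\mathbb P}(1)$ and $e_t^\top Ze_s=n^{-1/2}\langle e_t,\mathbf G_s\rangle+o_{\mathbb P}(1)$.

The variables $h_t$ are orthonormal in $L^2$, so $\|e_t-\mathbf h_t/\sqrt n\|=o_{\mathbb P}(1)$ by the law of large numbers. Finally, $\frac1n\langle\mathbf h_t,\mathbf G_s\rangle\to\mathbb E[h_tG_s]=\mathbf 1\{t=s+1\}\mathbb Eg_s$. $\square$

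**Lemma 12.** *We have $\frac1n\mathsf{SDP}(\mathbf q)\ge\mathcal V(q)+c_q-o_{\mathbb P}(1)$, where $c_q=c_q(\kappa)\ge0$, and $c_q>0$ if $\kappa>\kappa_q$.*

**Proof.** By homogeneity, assume $\mathbb Eq=1$. Put $\bar g=\mathbb E\sqrt q$, $\beta=\mathbb E[z^2\sqrt q]=1/\kappa_q$ and $\nu^2=\mathbb E[z^2q]$. Fix integers $k,\ell$ and a small $\epsilon\ge0$. We apply Lemma 11 once, with $t_*=k+\ell^2$.

*A vector correlated with the spike.* Take $h_1=\sqrt q\,z/\nu$, and $g_t=\sqrt q$ for $t<k$. With $\pi_t=1-(t-1)/k$, define

$$h=\sum_{t=1}^k\pi_th_t=\sqrt q\,\zeta,\qquad\zeta=\frac z\nu+\sum_{t=2}^k\pi_tG_{t-1}.$$

Then, in probability,

$$\tfrac1n\mathbf h^\top J\mathbf h\to\mathcal E:=\kappa\beta^2/\nu^2+2\bar g\sum_{t<k}\pi_t\pi_{t+1}.$$

*Filling the rest of the diagonal.* Let $q'=q(1-\epsilon\zeta^2)_+$, and take $g_t=\sqrt{q'/\mathbb Eq'}$ for $t\ge k$. Split $\mathbf h_{k+1},\dots,\mathbf h_{k+\ell^2}$ into $\ell$ consecutive blocks of length $\ell$. Let $\mathbf p_a$ be the sum of block $a$, divided by $\sqrt\ell$. Then $\frac1n\mathbf p_a^\top Z\mathbf p_a\to2(1-1/\ell)\,\mathbb E\sqrt{q'}/\sqrt{\mathbb Eq'}$. Since $J\succeq Z$, the matrix

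$$\tilde H=\epsilon\,\mathbf h\mathbf h^\top+\frac{\mathbb Eq'}\ell\sum_{a=1}^\ell\mathbf p_a\mathbf p_a^\top\quad\text{satisfies}\quad\tfrac1n\langle J,\tilde H\rangle\ge\epsilon\mathcal E+(1-\tfrac1\ell)\mathcal V(q')-o_{\mathbb P}(1).$$

Its diagonal entries are i.i.d. copies of $\epsilon q\zeta^2+q'\chi_\ell^2/\ell$, with an independent chi-squared variable $\chi_\ell^2$. Since $(u-1)_+\le u^4$ for $u\ge0$, their mean absolute difference from $q$ is at most $\epsilon^4\mathbb E[q\zeta^8]+\sqrt{2/\ell}$.

Write $\tilde H=UU^\top$, and change the length of row $i$ of $U$ to $\sqrt{q_i}$. This produces a feasible matrix and moves $U$ by at most $\|\operatorname{diag}\tilde H-\mathbf q\|_1^{1/2}$ in Frobenius norm. As $\|J\|$ is bounded and $\ell$ is arbitrary,

$$\tfrac1n\mathsf{SDP}(\mathbf q)\ge\epsilon\mathcal E+\mathcal V(q')-O(\epsilon^2)-o_{\mathbb P}(1),$$

where the implied constant depends on $k$ and $\kappa$. Taking $\epsilon=0$ proves the claim with $c_q=0$.

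*The first-order gain.* Using $\sqrt{(1-u)_+}\ge1-u/2-u^2$ for $u\ge0$, we get

$$\mathcal V(q')\ge\mathcal V(q)-\epsilon\big(\bar g\,\mathbb E[q\zeta^2]+\mathbb E[\sqrt q\,\zeta^2]\big)-O(\epsilon^2).$$

Here $\mathbb E[q\zeta^2]=\sum_{t=1}^k\pi_t^2$ and $\mathbb E[\sqrt q\,\zeta^2]=\beta/\nu^2+\bar g\sum_{t=2}^k\pi_t^2$. Since $\pi_{k+1}=0$, the total coefficient of $\epsilon$ is

$$\frac\beta{\nu^2}(\kappa\beta-1)-\bar g\sum_{t=1}^k(\pi_t-\pi_{t+1})^2=\frac\beta{\nu^2}(\kappa\beta-1)-\frac{\bar g}k.$$

If $\kappa>\kappa_q$, this is positive for large $k$. Fix such a $k$ and take $\epsilon$ small. $\square$

**Proposition 13.** *If $\psi<\psi_c$, then $\mathsf{snr}(M)=o_{\mathbb P}(1)$. If $\psi>\psi_c$, then $\mathsf{snr}(M)\ge c_\psi>0$ whp.*

**Proof.** Let $\mathcal V=\mathcal V(y_+)+\mathcal V(y_-)$. By Lemmas 9 and 12, $\frac1n\langle J,H\rangle\ge\mathcal V+c_{y_+}+c_{y_-}-o_{\mathbb P}(1)$. For $0\le\kappa'<\sqrt{\psi_c}$, apply Lemma 10 to $H_+$ and $H_-$ and subtract. This gives

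$$(\kappa-\kappa')\,\frac{\mathbf z^\top H\mathbf z}{n^2}\ge c_{y_+}+c_{y_-}-o_{\mathbb P}(1).$$

If $\psi<\psi_c$, choose $\kappa'>\kappa$ to get $\mathbf z^\top H\mathbf z=o_{\mathbb P}(n^2)$. If $\psi>\psi_c$, then $c_{y_+}+c_{y_-}>0$, and we choose $\kappa'=0$. Both claims now follow from (C.1). $\square$

## D Learning $f_*$ with the Trained Features

Let $\bar w_j,\bar v_j$ be the normalized weights. Put $\varphi_j(x)=\phi(\langle\bar w_j,x\rangle+b_j)(\langle\bar v_j,x\rangle+c_j)$, $\Phi=N^{-1/2}(\varphi_j)_{j\le N}$ and $f_a=\langle a,\Phi\rangle$.

Condition on $\Theta_T$. For a test input, $\langle\bar w_j,x\rangle=\sqrt{n/\chi_n^2}\;t_j$. The chi-squared variable is determined by the second batch, and $t_j=t_j(x)$ is standard normal. Its correlation $\rho_j$ with $z$ satisfies $\rho_j^2=\mathsf{snr}(w_j)/(1+\mathsf{snr}(w_j))$. The same description holds for $\bar v_j$. Since $\phi$ is Lipschitz and $n/\chi_n^2$ has bounded fourth moment for large $n$, we have $\mathbb E\|\Phi(x)\|^4\le C$.

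**Proposition 14.** *Fix $s\ge0$ and $\epsilon>0$. Suppose that whp at least half of the units have $\mathsf{snr}(w_j)\ge s$. There is $\lambda_0>0$ such that, if $n^{-1/4}\le\lambda\le\lambda_0$, then $\mathcal R(\hat f_{\rm NN})\le\mathsf{mmse}(s)+\epsilon$ whp.*

**Proof.** *Univariate approximation.* For bounded measurable $\alpha$, let $g_\alpha(t)=\mathbb E_{b\sim\gamma}[\alpha(b)\phi(t+b)]$. We claim that these functions are dense in $L^2(\gamma)$.

If $r$ is orthogonal to all of them, then $\int r(t)\phi(t+b)\gamma(dt)=0$ for all $b$. Differentiate twice in $b$ and take Fourier transforms. The transform of $\phi''$ is continuous and not identically zero, so the transform of $r\gamma$ vanishes on an interval. That transform is entire, so $r=0$.

For $|\rho|\le1$, let $g^\rho$ have Hermite coefficients $\rho^j\alpha_j$. Then $g^{\rho_j}(t_j)=\mathbb E[\sigma_*(z)\mid t_j]$, whose risk is $\mathsf{mmse}(\mathsf{snr}(w_j))$. The family $\{g^\rho\}$ is compact in $L^2(\gamma)$. So for each $\epsilon'>0$ there is $B<\infty$ such that every $g^\rho$ is within $\epsilon'$ of some $g_\alpha$ with $\sup|\alpha|\le B$. Choose such a function $\alpha^{(j)}$ for each $\rho_j$.

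*A good second layer.* Let $\mathcal I$ be the set of units with $\mathsf{snr}(w_j)\ge s$. Define $a_j^*=\sqrt N\alpha^{(j)}(b_j)c_j/|\mathcal I|$ for $j\in\mathcal I$, and $a_j^*=0$ otherwise. Whp $\|a^*\|\le2B$.

Averaged over the biases, $f_{a^*}$ equals $|\mathcal I|^{-1}\sum_{j\in\mathcal I}g_{\alpha^{(j)}}(\langle\bar w_j,x\rangle)$. By independence of the biases, its mean squared $L^2$ distance from this average is $O(B^2/N)$. Each $g_{\alpha^{(j)}}$ is $CB$-Lipschitz, and $\mathbb E(\langle\bar w_j,x\rangle-t_j)^2\to0$ uniformly in $j$. The triangle inequality gives

$$\|f_{a^*}-f_*\|_{L^2}\le\sqrt{\mathsf{mmse}(s)}+\epsilon'+o_{\mathbb P}(1).$$

*Ridge regression.* By the fourth moment bounds and Chebyshev's inequality, the third-batch averages of $\Phi\Phi^\top$ and $y\Phi$ are within $O_{\mathbb P}(n^{-1/2})$ of their means, in Frobenius and Euclidean norm. So, up to a term independent of $a$, the empirical error of $f_a$ differs from $\mathcal R(f_a)$ by at most $(1+\|a\|^2)O_{\mathbb P}(n^{-1/2})$, uniformly in $a$.

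Comparison with $a=0$ shows that the ridge solution has $\|\hat a\|^2=O_{\mathbb P}(1/\lambda)$. Hence

$$\mathcal R(f_{\hat a})\le\mathcal R(f_{a^*})+4B^2\lambda+O_{\mathbb P}(n^{-1/4}).$$

Choose $\epsilon'$ small, and then $\lambda_0$ small. $\square$

**Proof of Theorem 2.** Use Proposition 7, and Lemma 8 with $\epsilon=1/26$. If $\psi=\infty$, Proposition 14 applies with every fixed $s$, so the risk tends to zero.

If $\psi<\infty$, it applies with $s=\min\{\psi,\,c'(c\sqrt\psi-3)_+^2\}$ for a constant $c'>0$. Since $1+s\ge(1+\psi)/C$, (2.2) gives $\mathsf{mmse}(s)\le C\,\mathsf{mmse}(\psi)$. $\square$

**Proof of Theorem 5.** The claims on $\mathsf{snr}(M)$ are Proposition 13. The risk bound in (ii) follows from Lemma 8 and Proposition 14, because $\mathsf{mmse}(s)<\mathsf{mmse}(0)=\operatorname{Var}\sigma_*(z)$ for $s>0$.

For (i), let $\varphi_j^\perp(x)=\varphi_j(P^\perp x)$. The Lipschitz property of $\phi$ and Hölder's inequality give

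$$\mathbb E\big[\|\varphi_j-\varphi_j^\perp\|_{L^2}^2\mid\Theta_T\big]\le C\min\{1,\ \mathsf{snr}(w_j)+\mathsf{snr}(v_j)\}.$$

By Lemma 8, with $s\to0$ and then $\epsilon\to0$, the average of the right side over $j$ is $o_{\mathbb P}(1)$. For fixed $\lambda$ we have $\|\hat a\|=O_{\mathbb P}(1)$. By Cauchy–Schwarz, $\hat f_{\rm NN}$ is within $o_{\mathbb P}(1)$ in $L^2$ of a function of $P^\perp x$. Any such function is independent of $z$, so its risk is at least $\operatorname{Var}\sigma_*(z)$. $\square$

## E Lower Bound for All Estimators

**Proof of Theorem 3.** Reveal $\mathbf z$ to the estimator. The labels then carry no further information on $\mu$. Let $x$ be a test input with latent variable $z$. The expected risk of any estimator is at least $\mathbb E\operatorname{Var}(\sigma_*(z)\mid X,\mathbf z,x)$, so we compute the posterior of $z$. Put $d'=d-n\asymp d$, and note that $\vartheta=o(\sqrt d)$.

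*Posterior of $\mu$.* Given $X$, the density of $\mu$ on the sphere is proportional to $\exp(\frac\theta{2\vartheta}\|X\mu\|^2)$. This depends only on $X\mu=\sqrt\vartheta\,\mathbf z$. So, given $(X,\mathbf z)$, we have $\mu=\mu_0+\mu_1$, where $\mu_0=\sqrt\vartheta X^\top K^{-1}\mathbf z$ is known and $\mu_1$ is uniform on a sphere in the $d'$-dimensional space $\ker X$.

Let $s_d=\vartheta^2\mathbf z^\top(\Xi\Xi^\top)^{-1}\mathbf z$. It has the law of $\vartheta^2\|\mathbf z\|^2/\chi^2_{d'}$, so $s_d\to s$ in probability. By Sherman–Morrison,

$$\|\mu_0\|^2=\frac{s_d}{\vartheta+s_d},\qquad\|\mu_1\|^2=\frac\vartheta{\vartheta+s_d}.$$

*Posterior of $z$.* Let $x'$ be the projection of $x$ onto $\ker X$, and let $u_0=\langle x,\mu_0\rangle/\sqrt\vartheta$. Observing $x$ multiplies the posterior by $e^{\theta z^2/2}$. Hence the posterior density of $z$ at $u$ is proportional to

$$e^{\theta u^2/2}\Big(1-\frac{A(u-u_0)^2}{d'-3}\Big)_+^{(d'-3)/2},\qquad A=\frac{(\vartheta+s_d)(d'-3)}{\|x'\|^2}.\tag{E.1}$$

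Since $\|x'\|^2=d'+O_{\mathbb P}(\sqrt d+\vartheta)$, we have $A-\theta\to1+s$ and $A^2/d'\to0$ in probability.

Next, $\langle\mu_0,\mu\rangle=\|\mu_0\|^2$ and $\|P^\perp\mu_0\|=\|\mu_0\|\|\mu_1\|$. Therefore $(\vartheta+s_d)u_0=s_dz+\sqrt{s_d}\,G$, with $G\sim\gamma$ independent of $z$. So $Au_0$ converges in law to $Y=sz+\sqrt s\,G$. By Skorokhod's representation, we may assume that all these limits hold almost surely.

Multiply (E.1) by $e^{Au_0^2/2}$. The result is at most $\exp(-\frac12(A-\theta)u^2+Au_0u)$, and its ratio to this bound tends to one for each $u$. By dominated convergence, the posterior density converges pointwise to that of $\mathcal N\big(\frac Y{1+s},\frac1{1+s}\big)$. This is the posterior of $z$ given $\sqrt s\,z+G$.

Under a density $p$, the variance of $\sigma_*$ is $\frac12\iint(\sigma_*(u)-\sigma_*(u'))^2p(u)p(u')\,du\,du'$. Fatou's lemma now gives the theorem. $\square$

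**Proof of Corollary 4.** If $n\theta^2/d\to\infty$, then $\theta\to\infty$ and Theorem 2 applies. Otherwise, along a subsequence, Theorem 3 applies to the sample size $3n$ with some finite $s$.

Suppose an estimator had risk tending to zero in probability. Clip it and $\sigma_*$ at a level that leaves the link nonconstant. The expected squared distance between the clipped functions then tends to zero. But the preceding proof applies to any function of $z$ in place of $\sigma_*$, and gives a positive lower bound. $\square$

## F Networks without Gates

Let $\sigma\in C^3$ have bounded $\sigma''$ and $\sigma'''$, and integrable $\sigma''$. Suppose that $\sigma'(b_*)=0\ne\sigma''(b_*)$ for some $b_*$. GELU and SiLU satisfy this at their minimum.

Consider an ordinary two-layer network with $2N$ neurons, with weights $p_j^\pm$. In step 1, hold the biases at $b_*$ and the output weights at $\pm1/\sigma''(b_*)$. Steps 2 and 3 are unchanged.

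**Proposition 15.** *For this network, Theorem 2, Corollary 4, Theorem 5(ii) and the claim on $\mathsf{snr}(M)$ in Theorem 5(i) remain valid.*

**Proof.** Write $p_j^\pm=(w_j\pm v_j)/\sqrt2$. This orthogonal change of variables preserves (2.3), $\mathsf S(M)$ and $\mathsf B(M)$. Each pair of neurons becomes the unit

$$u(s,t)=\frac1{\sigma''(b_*)}\Big[\sigma\Big(b_*+\frac{s+t}{\sqrt2}\Big)-\sigma\Big(b_*+\frac{s-t}{\sqrt2}\Big)\Big].$$

It satisfies (A.1), which is the only property of the unit used in Propositions 6, 7 and 13.

Suppose $\mathsf{snr}(M)\ge s$. One of the families $(p_j^+)$ and $(p_j^-)$ carries at least half of $\mathsf S(M)$, so its signal-to-noise ratio is at least $s/2$. The proof of Lemma 8 applies to that family, with the matrix $(\mathcal A_W\pm\mathcal A_V)/\sqrt2$. The proof of Proposition 14 then applies to the same family, with $\sigma$ in place of $\phi$ and without the factors $c_j$ and $\langle\bar v_j,x\rangle+c_j$. $\square$
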